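# Limits of Recovery from Biased Data: Can Any Fairness Constraint Beat Equal Opportunity?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blum and Stangl showed that Empirical Risk Minimization (ERM) under the Equal Opportunity constraint recovers the Bayes optimal classifier from data biased against one group, provided two inequalities hold. We ask whether a different constraint could succeed where the inequalities fail.

We prove that, up to boundary cases, the inequalities are necessary for *every* constraint on the joint distribution of group, label and prediction. Even a constraint built with full knowledge of the bias escapes them at no more than one noise rate. Past the recovery threshold, we determine the error of the best constraint up to an absolute constant factor. The lower bound extends to feature-dependent constraints that can be audited from samples. With $n$ examples, every constraint of the first kind can be forced to incur error $\Omega(n^{-1/2})$ whenever plain ERM is misled. Equal Opportunity matches this rate, while rebalancing the data achieves $\tilde O(1/n)$.

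## 1 Introduction

A fairness constraint can make a learned classifier more accurate. When the training data misrepresents a demographic group, the empirical objective points to the wrong classifier, and a constraint may rule that classifier out. Blum and Stangl [2020] made this precise in a model where examples from a disadvantaged group are dropped or mislabeled. Of the four constraints they examined, only Equal Opportunity [Hardt et al., 2016] withstands both forms of bias together. Its guarantee requires that the disadvantaged group be small enough and the labels clean enough.

These requirements might be peculiar to Equal Opportunity, which imposes a single equation on the seven free parameters of the two confusion matrices. A designer who cares only about accuracy could add more equations, use nonlinear or discontinuous ones, treat the groups asymmetrically, or tailor the constraint to the bias. In this work we ask what all of that freedom can achieve.

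### 1.1 Summary of Results

Our main result is that **Equal Opportunity has essentially the largest recovery region of any oblivious constraint**. A constraint is oblivious if it depends only on the joint distribution of group, label and prediction. Fix the group sizes and the bias. Among the noise rates that strictly violate Blum and Stangl's inequalities, there is at most one at which a given oblivious constraint always recovers the Bayes optimal classifier (Theorem 4.1).

Approximate recovery can be improved, and we determine by how much. Let the disadvantaged group have mass below $r_0\le 1/2$, and let the noise exceed the recovery threshold by up to $\Delta$. The worst-case error of Equal Opportunity jumps to $r_0/(1-r_0)$ as soon as $\Delta>0$. The best oblivious constraint has error $\Theta(\Delta^2/r_0)$ (Theorem 4.3). The lower bound also covers auditable notions such as subgroup fairness (Theorem 4.4).

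We then show that Equal Opportunity has the optimal convergence rate among oblivious constraints, and that this rate is quadratically slower than that of rebalancing (Section 5).

Finally, we enlarge the model (Section 6). If the noise may differ on the two sides of the decision boundary, Equal Opportunity is optimal on almost every individual instance. If labels may be corrupted in both directions, no oblivious constraint improves on plain ERM's recovery region outside a negligible set of biases.

### 1.2 Related Work

The closest work analyzes one constraint at a time. Blum and Stangl [2020] note that their inequalities are tight for Equal Opportunity. Sharma and Deshpande [2024] give a Lagrangian proof of necessity and sufficiency, obtain an analogous criterion for Demographic Parity, and extend recovery to Massart noise. Maity et al. [2021] characterize when a given risk-parity constraint undoes subpopulation shift. Favier et al. [2024] match particular interventions to label and selection bias. To our knowledge, no earlier lower bound in this model applies to all constraints.

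Konstantinov and Lampert [2022] and Blum et al. [2023] prove lower bounds for fair learning under malicious noise. Our setting differs because the biased distribution still determines the target classifier.

Several tools are borrowed. Hardt et al. [2016] introduced oblivious properties, described the confusion matrices derivable from a binary predictor, and showed that oblivious tests cannot separate certain dependency structures. Lemma 4.6 is a garbling argument in the sense of Blackwell [1953]. Garbling is applied to fairness by Wang et al. [2023] and by van Rooyen [2026], who proves data processing inequalities for constrained rules. Section 5 uses antichains in the spirit of Erdős [1945]. The immunity of balanced error to label corruption is known [Menon et al., 2015].

## 2 Model

We use the model of Blum and Stangl. An individual $x$ belongs to Group $B$ with probability $r\in(0,1)$ and to Group $A$ otherwise. The group is visible in $x$, and $x\sim\mathcal D_G$ within Group $G$.

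### 2.1 True Label Generation

A classifier $h^*$ accepts a fraction $p\in(0,1]$ of each group. We call the accepted and rejected sets the *positive* and *negative regions*. The true label is $h^*(x)$, flipped independently with probability $\eta\in[0,1/2)$. Write $\theta=1-2\eta$, and likewise $\theta'=1-2\eta'$. Both groups have base rate $q=\eta+p\theta$.

For a classifier $h$, let $p_{1G}$ be the $\mathcal D_G$-mass it rejects in the positive region, and $p_{2G}$ the mass it accepts in the negative region. Its true positive and false positive masses are
$$TP_G=(p-p_{1G})(1-\eta)+p_{2G}\eta,\qquad FP_G=(p-p_{1G})\eta+p_{2G}(1-\eta).\tag{1}$$
The *excess error* of $h$ is $\max_G\theta(p_{1G}+p_{2G})$, its true error above that of $h^*$ on the worse group. For $r\le 1/2$, the population average lies between $r$ times this quantity and the quantity itself.

### 2.2 Biased Training Data

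Group $A$ is untouched. In Group $B$, true positives are kept with probability $\beta_{POS}\in(0,1]$ and true negatives with probability $\beta_{NEG}\in(0,1]$. Each kept positive is then relabeled negative with probability $\nu\in[0,1)$. We call $(\beta_{POS},\beta_{NEG},\nu)$ the *bias*.

The kept mass is $Z=1-r+r(\beta_{POS}q+\beta_{NEG}(1-q))$. Let $L(h)$ be $Z$ times the error of $h$ on the biased distribution. Then
$$L(h)=q\,[1-r+r\beta_{POS}(1-\nu)]+(1-r)(FP_A-TP_A)+r\big(\beta_{NEG}FP_B-\beta_{POS}(1-2\nu)TP_B\big).\tag{2}$$
Changing the prediction on a $\mathcal D_B$-mass $\mu$ changes $L$ by at most $r\mu$.

### 2.3 Fairness Interventions

The *table* of $h$ is the joint distribution of group, observed label and prediction on the biased data. For fixed $r$, $q$ and bias, the table and the four numbers $TP_G,FP_G$ determine each other.

**Definition 2.1.** An **oblivious constraint** is an arbitrary set $F$ of tables. Constrained ERM minimizes $L$ over the classifiers whose table lies in $F$.

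Examples are Equal Opportunity, Equalized Odds, Demographic Parity, Calibration of binary predictions, and any relaxation or combination of these. The bias preserves true positive rates, so Equal Opportunity says that $TP_A=TP_B$.

Some fairness notions also look at features. A *record* consists of $x$, its observed label and the prediction.

**Definition 2.2.** A real-valued function $v$ of the distribution of a record is an **auditable score** if it can be estimated uniformly. That is, for every $\tau>0$ there are an integer $m$ and a bounded measurable function $\varphi$ of $m$ independent records with $|\mathbb E\varphi-v|\le\tau$ under every distribution.

One example is the largest mass-weighted violation of parity or calibration over a family of subgroups of finite VC dimension [Kearns et al., 2018; Hébert-Johnson et al., 2018]. Another is the probability that two random individuals are similar but receive different decisions, an averaged form of individual fairness [Dwork et al., 2012].

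Some restriction on constraints is unavoidable. The biased distribution determines $h^*$, so otherwise "$h=h^*$" would count as a constraint.

**Definition 2.3.** A constraint **recovers** $h^*$ on an instance if $h^*$ is the unique constrained minimizer, up to null sets. It satisfies **Strong-Recovery**$(r_0,\eta_0)$ if it does so on every instance with $r<r_0$ and $\eta<\eta_0$, whatever $p$ and the bias. Its **worst-case error** is the supremum of the excess errors of its minimizers over those instances. An instance with no minimizer counts as error $1$.

Outside Section 5, samples are infinite and ERM ranges over all randomized classifiers. For oblivious constraints we use only that all values of $(p_{1G},p_{2G})$ are available. Those lower bounds therefore hold already for half-planes under the uniform distribution on a circle: if $h^*$ is the arc $[0,p)$, take the arc $[p_{1G},p+p_{2G})$.

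## 3 Recovery Behavior Across Constraints

A constraint can fail by rejecting $h^*$, or by admitting a competitor with lower biased error. Avoiding the first failure on one instance can force the second on another.

Take $r=1/2$, $\beta_{POS}=\beta_{NEG}=1$ and $\nu=3/4$. World 1 has $p=0.3$ and $\eta=0.3$. World 2 has $p=0.1$ and $\eta=0.4$. Both have base rate $0.42$. With 1000 people per group, the expected counts are as follows.

| Classifier | Accepted per group | Truly positive among them | Biased errors in $A$ | Biased errors in $B$ | Total |
|---|---|---|---|---|---|
| $h^*$ of World 1 | 300 | 210 | 300 | 300 | 600 |
| $h^*$ of World 2 | 100 | 60 | 400 | 175 | 575 |

A constraint that works in World 2 must admit the second row. In World 1, accept 75 people from the positive region and 25 from the negative region of each group. This reproduces the second row exactly, so ERM prefers it to $h^*$. No oblivious constraint works in both worlds. We now show that such a pair exists as soon as Equal Opportunity strictly fails.

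## 4 Main Results

Put $w_1=1-r+r\beta_{POS}(1-2\nu)$ and $w_0=1-r+r\beta_{NEG}$, and define
$$c_1(\eta)=w_1(1-\eta)-w_0\eta,\qquad c_2(\eta)=w_0(1-\eta)-w_1\eta.$$
Blum and Stangl's main theorem says that Equal Opportunity recovers $h^*$ whenever $c_1(\eta)>0$ and $c_2(\eta)>0$.

**Theorem 4.1.** *Fix $r$ and the bias.*

1. *If an oblivious constraint recovers $h^*$ for all $p\in(0,1)$ at two noise rates $\eta<\eta'$, then $c_1(\eta)\ge0$ and $c_2(\eta)\ge0$. Hence it recovers $h^*$ for all $p$ at no more than one noise rate with $\min(c_1,c_2)<0$.*
2. *Let $S$ be any set of pairs $(p,\eta)$. Some oblivious constraint recovers $h^*$ throughout $S$ if and only if*
$$(1-p')\,c_1(\eta)+p'\,c_2(\eta)>0\tag{3}$$
*whenever $(p,\eta),(p',\eta')\in S$ have the same base rate and $\eta<\eta'$.*

Condition (3) is vacuous when $S$ contains a single noise rate, so the exception in part 1 does occur. Part 2 also says exactly how much prior knowledge of $p$ helps.

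For unknown bias, set
$$\eta^*=\frac{1-2r_0}{2-2r_0},\qquad \theta^*=1-2\eta^*=\frac{r_0}{1-r_0},\qquad \Delta=\max(\eta_0-\eta^*,0).$$

**Corollary 4.2.** *Let $r_0\in(0,1)$ and $\eta_0\in(0,1/2]$. If $\eta_0\le\eta^*$, Equal Opportunity satisfies Strong-Recovery$(r_0,\eta_0)$. Otherwise no oblivious constraint does.*

For example, Blum and Stangl obtain the pairs $(1/4,1/3)$ and $(1/3,1/4)$. Both lie on this frontier, so no oblivious constraint improves either one.

**Theorem 4.3.** *Let $r_0,\eta_0\in(0,1/2]$, and let $V$ be the infimum of the worst-case error over all oblivious constraints. Then*
$$\frac{\Delta^2}{64\,r_0}\le V\le\frac{16\,\Delta^2}{r_0}.$$
*For every $\Delta>0$, the worst-case error of Equal Opportunity is $\theta^*$.*

**Theorem 4.4.** *Let $r_0,\eta_0\in(0,1/2]$, and let $v$ be an auditable score on the feature space $\{A,B\}\times[0,1)$. For all thresholds $s$ with at most one exception, the constraint $v\le s$ has worst-case error at least $\Delta^2/(64r_0)$.*

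Table 1 summarizes the comparison.

| | Equal Opportunity | Best oblivious constraint |
|---|---|---|
| Strong-Recovery$(r_0,\eta_0)$ | iff $\eta_0\le\eta^*$ | iff $\eta_0\le\eta^*$ |
| Worst-case error when $\Delta>0$ | $r_0/(1-r_0)$ | $\Theta(\Delta^2/r_0)$ |
| Rate when plain ERM is misled and $\eta,c_1,c_2>0$ | $O(n^{-1/2})$, with slack | $\Theta(n^{-1/2})$ |

*Table 1: Equal Opportunity against all oblivious constraints.*

### 4.1 Proof of Main Theorem

We first express the biased error through $c_1$ and $c_2$. The identity is a form of the Lagrangian argument of Sharma and Deshpande.

**Lemma 4.5.** *Let $\alpha_A=(1-r)/w_0$, $\alpha_B=r\beta_{NEG}/w_0$ and $\lambda=(1-r)(w_1/w_0-1)$. For every $h$,*
$$L(h)-L(h^*)=\sum_{G}\alpha_G\big(c_1(\eta)p_{1G}+c_2(\eta)p_{2G}\big)+\lambda\,(TP_A-TP_B).$$

*Proof.* Write $\delta$ for the change from $h^*$ to $h$. By (1),
$$c_1p_{1G}+c_2p_{2G}=w_0\,\delta FP_G-w_1\,\delta TP_G,\qquad TP_A-TP_B=\delta TP_A-\delta TP_B.$$
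On the right side of the lemma, $\delta FP_A$ and $\delta FP_B$ therefore have coefficients $1-r$ and $r\beta_{NEG}$. The coefficients of $\delta TP_A$ and $\delta TP_B$ are $-(1-r)$ and $1-r-w_1$. All four agree with (2). ∎

The weights $\alpha_A,\alpha_B$ are positive and sum to one. In particular, the lemma contains Blum and Stangl's theorem.

Next we show that a cleaner instance can imitate a noisier one. Write $L_I^*$ for the value of $L(h^*)$ in instance $I$.

**Lemma 4.6.** *Fix $r$ and the bias. Let $\eta<\eta'<1/2$ and $t=(\eta'-\eta)/\theta$. The instances $I=(p,\eta)$ and $I'=(p',\eta')$ have the same base rate exactly when $p=p'(1-t)+(1-p')t$. In that case every table available in $I'$ is available in $I$. The table of the Bayes optimal classifier of $I'$ is obtained in $I$ by taking $p_{1G}=t(1-p')$ and $p_{2G}=tp'$, and*
$$L^*_{I'}-L^*_I=t\,\big[(1-p')c_1(\eta)+p'c_2(\eta)\big].\tag{4}$$

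*Proof.* Note that $0<t<1/2$. Draw a bit $U'$ with mean $p'$. Flip it with probability $t$ to get $U$, and flip $U$ with probability $\eta$ to get $Y$. Then $Y$ is $U'$ flipped with probability $\eta+t\theta=\eta'$.

Thus $(U',Y)$ is distributed as $(h^*(x),\text{true label})$ in $I'$. The pair $(U,Y)$ has the corresponding distribution in $I$, for the stated $p$. The base rates agree, and no other $p$ gives that base rate.

In each group, the prediction $\hat Y$ of a classifier in $I'$ is independent of the true label given $h^*(x)$. We may therefore generate it from $U'$ alone, and it is then independent of $Y$ given $U$. In $I$, accept $x$ with probability $P(\hat Y=1\mid U=h^*(x))$. This classifier has the same $TP_G$ and $FP_G$, hence the same table and the same value of $L$.

Taking $\hat Y=U'$ gives $p_{1G}=P(U=1,U'=0)=t(1-p')$ and $p_{2G}=tp'$. Lemma 4.5 now gives (4). ∎

*Proof of Theorem 4.1.* We begin with part 2. Suppose $F$ recovers $h^*$ on both $I=(p,\eta)$ and $I'=(p',\eta')$. Then $F$ contains the Bayes table of $I'$. By Lemma 4.6, a classifier other than $h^*$ has this table in $I$. It must have larger biased error than $h^*$, so (4) gives (3).

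Conversely, assume (3), and let $F$ consist of the Bayes tables of the members of $S$. Suppose that in $(p,\eta)\in S$ a classifier $h$ has the Bayes table of $(p',\eta')\in S$. Group $A$'s part of the table shows that the base rates agree and that $h$ has error $\eta'$ on Group $A$. Hence $\eta'\ge\eta$.

If $\eta'>\eta$, then $L(h)>L(h^*)$ by (3) and (4). If $\eta'=\eta$, then $p'=p$, so $h$ has the same table as $h^*$. Since $\theta>0$, equation (1) then forces $p_{1G}=p_{2G}=0$.

For part 1, Lemma 4.6 supplies a matching $p\in(0,1)$ for every $p'\in(0,1)$. So (3) holds for all such $p'$. Let $p'\to0$ and $p'\to1$. ∎

*Proof of Corollary 4.2.* For every bias, $c_1(\eta)$ and $c_2(\eta)$ are at least $(1-r)\theta-r$. This is positive when $r<r_0$ and $\eta\le\eta^*$, so Equal Opportunity recovers $h^*$ there.

On the other hand, take $\beta_{POS}=\beta_{NEG}=1$ and let $\nu\to1$ and $r\to r_0$. Then
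$$c_1(\eta)\to-(1-r_0)(\theta^*-\theta).\tag{5}$$
If $\eta_0>\eta^*$, choose $\max(\eta^*,0)<\eta<\eta'<\eta_0$. The limit is negative, and Theorem 4.1 applies. ∎

### 4.2 Proof of the Error Bounds

We now prove Theorem 4.3. Since $r_0\le 1/2$, we have $r_0\le\theta^*\le2r_0$. Since $\eta_0\le1/2$, we have $\Delta\le\theta^*/2$.

**Lower bound.** Assume $\Delta>0$, and let $F$ have worst-case error $\varepsilon<1$. Take $I$ and $I'$ as in Lemma 4.6, with $\eta=\eta^*+\Delta/4$ and $\eta'=\eta^*+\Delta/2$. Let $h$ and $h'$ be constrained minimizers in the two instances. The table of $h'$ lies in $F$ and is available in $I$, so
$$L_I(h)\le L_{I'}(h').\tag{6}$$

A classifier with excess error at most $\varepsilon$ in $I$ differs from $h^*$ on a $\mathcal D_B$-mass of at most $\varepsilon/\theta$. Its value of $L$ is therefore within $(1-r)\varepsilon+r\varepsilon/\theta$ of $L_I^*$. The same holds in $I'$, so (6) gives
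$$L_I^*-L_{I'}^*\le\varepsilon\Big(2(1-r)+\frac r\theta+\frac r{\theta'}\Big).\tag{7}$$

Let $p'\to0$ and take the limit (5). Here $t=\Delta/(4\theta)$ and $\theta^*-\theta=\Delta/2$, so (4) and (7) give
$$\frac{\Delta^2}{8}\le\varepsilon\Big(2\theta+\theta^*+\frac{\theta^*\theta}{\theta'}\Big).$$
We have $2\theta=2\theta^*-\Delta$. Also $\theta=\theta'+\Delta/2$ and $\theta'\ge\theta^*/2$, so $\theta^*\theta/\theta'\le\theta^*+\Delta$. The bracket is thus at most $4\theta^*$, and
$$\varepsilon\ge\frac{\Delta^2}{32\theta^*}\ge\frac{\Delta^2}{64r_0}.$$

The argument does not rely on our convention about missing minimizers. If ERM returns a near-minimizer instead, (6) holds up to an arbitrarily small error.

**Equal Opportunity.** This constraint recovers $h^*$ when $\eta\le\eta^*$. When $\eta>\eta^*$, a minimizer exists by compactness, and every classifier has excess error at most $\theta<\theta^*$. So its worst-case error is at most $\theta^*$.

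Now let $\Delta>0$. Take $p=1$ and $\eta$ slightly above $\eta^*$, and use (5) to make $c_1(\eta)<0$. By Lemma 4.5 the minimizer rejects everyone and has excess error $\theta$. Hence the worst-case error is exactly $\theta^*$.

**Upper bound.** Equal Opportunity already gives the bound when $\Delta=0$ or $\Delta\ge\theta^*/4$. Assume $0<\Delta<\theta^*/4$, so that every instance has $\theta>\theta^*/2$.

We make noisy tables unattractive by requiring deliberate mistakes from them. Define the convex function
$$b(\eta)=\frac{2\max(\eta-\eta^*,0)^2}{\theta^*}.$$
Let $g_{p,\eta}$ equal $h^*$, except that in Group $A$ it reverses the prediction on a mass $b(\eta)/\theta<1/4$. This mass is taken from the negative region if $p\le1/2$, and from the positive region otherwise.

Let $F$ admit a table if there is a *witness* $(p',\eta')$ with $\eta'<\eta_0$ such that:

- the table conditioned on Group $A$ is that of $g_{p',\eta'}$ in the instance $(p',\eta')$; and
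- Group $B$'s true positive rate is that of $h^*$ in the instance $(p',\eta')$.

This definition involves neither $r$ nor the bias. In the instance $(p,\eta)$, the classifier $g=g_{p,\eta}$ is feasible. Let $h$ be any feasible classifier, with witness $(p',\eta')$. Group $A$'s table shows that the base rates agree.

We claim that $\eta'\ge\eta$. If $p'\le1/2$, the members of Group $A$ rejected by $h$ have positive mass, and exactly an $\eta'$ fraction of them are positive. If $p'>1/2$, exactly an $\eta'$ fraction of those accepted are negative. In the actual instance each label has probability at least $\eta$ at every $x$, which proves the claim.

Put $t=(\eta'-\eta)/\theta\ge0$. By Lemma 4.6, the point $(p_{1B},p_{2B})=(t(1-p'),tp')$ has the required value of $TP_B$. All points with that value lie on a line with direction $(\eta,1-\eta)$. Along this direction $FP_B$, and hence $L$, strictly increases. In the opposite direction $p_{1B}+p_{2B}$ stays at most $t$. So Group $B$ contributes at least $-rt$ to $L(h)-L(g)$.

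On Group $A$, the errors of $h$ and $g$ are $\eta'+b(\eta')$ and $\eta+b(\eta)$. If $\eta'>\eta$, convexity and $r/(1-r)<\theta^*$ give
$$\frac{L(h)-L(g)}{1-r}>(\eta'-\eta)\Big(1+b'(\eta)-\frac{\theta^*}{\theta}\Big)=(\eta'-\eta)\Big(b'(\eta)-\frac{2(\eta-\eta^*)}{\theta}\Big)\ge0.$$
The last step uses $b'(\eta)=4\max(\eta-\eta^*,0)/\theta^*$ and $\theta>\theta^*/2$.

If $\eta'=\eta$, then $t=0$ and $L(h)\ge L(g)$, with equality only when $h=h^*$ on Group $B$. So $g$ is a minimizer. Every minimizer is exactly right on Group $B$ and has excess error $b(\eta)\le2\Delta^2/r_0$ on Group $A$. ∎

### 4.3 Verification That Auditable Constraints Obey the Lower Bound

*Proof of Theorem 4.4.* Suppose that two thresholds $s'<s$ both give worst-case error at most $\varepsilon<1$. Set $\tau=(s-s')/4$, and take $m$ and $\varphi$ from Definition 2.2.

Give the space of records Lebesgue measure on $[0,1)$ and counting measure on the three binary coordinates. Step functions are dense in $L^1$. So for some $N$ there is a function $\psi$ with $\|\varphi-\psi\|_1\le\tau$ that depends on each position only through which of $N$ equal cells contains it.

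Let $\mathcal D_A$ and $\mathcal D_B$ be uniform. Since $Z\ge1-r\ge r$, a record has density at most $1$. Hence $|v-\mathbb E\psi|\le2\tau$ for every classifier.

Realize $I$ and $I'$ from Section 4.2 with positive regions that fill fractions $p$ and $p'$ of every cell. Let $h'$ be a minimizer in $I'$ under $v\le s'$. Applying Lemma 4.6 within each cell gives a classifier in $I$ with the same joint distribution of cell, group, label and prediction. It has the same values of $L$ and $\mathbb E\psi$ as $h'$, so its score is at most $s'+4\tau=s$.

Thus (6) holds for a minimizer $h$ in $I$ under $v\le s$. The rest of the lower bound is unchanged, and gives $\varepsilon\ge\Delta^2/(64r_0)$. ∎

## 5 Finite-Sample Results

Now the learner draws $n$ examples from the biased distribution. It minimizes empirical error over a class $\mathcal H$, subject to the eight counts of the empirical table lying in a set $F$. The set may depend on $n$ and on all the true parameters.

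In this section $0<p<1$ and $\eta>0$, and constants may depend on $r$, $p$, $\eta$ and the bias. In Group $B$, the ratio of observed negatives to observed positives is some $\rho>0$ on the positive region and some finite $\rho'>\rho$ on the negative region. We say that plain ERM is *misled* if $\rho>1$ or $\rho'<1$.

**Theorem 5.1.** *Suppose plain ERM is misled. Let each group be uniform on the circle $[0,1)$, let $h^*$ accept $[0,p)$, and let $\mathcal H$ consist of all pairs of arcs. There is a constant $C$ such that, for all $n\ge2$, $\varepsilon>0$ and $F$,*
$$P(\text{some constrained minimizer has excess error}\le\varepsilon)\le C\Big(\varepsilon\sqrt n+\frac{\log n}{\sqrt n}\Big).$$

The proof must reproduce counts exactly, which the next lemma allows.

**Lemma 5.2.** *Place finitely many labeled points at distinct positions on a line, and fix $a\ge1$. Among intervals containing exactly $a$ positives, the possible numbers of negatives form a set of consecutive integers.*

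*Proof.* Suppose there are $M$ positives. Let $n_i$ count the negatives to the left of the $i$-th one, with $n_0=0$ and $n_{M+1}$ equal to the total. Intervals containing exactly the positives $i,\dots,i+a-1$ realize every count from $n_{i+a-1}-n_i$ to $n_{i+a}-n_{i-1}$. The ranges for $i$ and $i+1$ both contain $n_{i+a}-n_i$. ∎

*Proof of Theorem 5.1.* The counts of $h^*$ fluctuate on the scale $\sqrt n$. We show that, in a certain direction, the counts on which $F$ succeeds span only $O(\varepsilon n+\log n)$ steps.

Assume $\rho>1$. The other case follows by exchanging the labels, complementing the arcs and rotating the circle. Fix positive integers $\alpha<\gamma<\rho\alpha$. Fix a small constant $\kappa>0$ with $\frac{1-\kappa}{1+\kappa}\rho\alpha>\gamma$.

*Typical samples.* Call a sample *typical* if its positions are distinct and, for every group, label and arc, the number of examples differs from its expectation $\mu$ by at most $\kappa\mu+K\log n$. Apply Chernoff bounds to the arcs with endpoints in $\frac1n\mathbb Z$, and sandwich every other arc between two of these. For large $K$, the sample is typical with probability at least $1-1/n$.

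A classifier in $\mathcal H$ with excess error at most $\varepsilon$ differs from $h^*$, in each group, on at most two arcs of total length at most $\varepsilon/\theta$. On a typical sample it therefore disagrees with $h^*$ on at most $k=K_1(\varepsilon n+\log n)$ examples, for a constant $K_1\ge K$. We may assume that $n$ is large and $k\le\sqrt n$, since otherwise the bound is trivial.

Condition on the Group $A$ examples and on the numbers of positives and negatives in Group $B$. Let $P$ and $Q$ count Group $B$'s positives and negatives in $[0,p)$. Let $S$ be the set of values that $(P,Q)$ takes on typical samples where the event in the theorem occurs.

*Claim.* There is a constant $K_2$ such that if $(P,Q)$ and $(P-j\alpha,Q-j\gamma)$ both lie in $S$, then $j\le K_2k$.

Suppose $j>K_2k$. Let $\omega$ and $\omega'$ be corresponding samples, with minimizers $h$ and $h'$ of excess error at most $\varepsilon$. On $\omega'$, suppose $h'$ accepts $a$ positives and $a'$ negatives of Group $B$. Then
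$$|a-(P-j\alpha)|\le k,\qquad |a'-(Q-j\gamma)|\le k.$$
In particular $1\le a<P$. We find an interval with exactly these counts in $\omega$.

First take $[0,s)$ with exactly $a$ positives. The remainder $[s,p)$ has at least $j\alpha-k$ positives. By typicality it has at least
$$\tfrac{1-\kappa}{1+\kappa}\,\rho\,(j\alpha-2k)-k\ \ge\ j\gamma+k$$
negatives, once $K_2$ is large. So $[0,s)$ has at most $a'$ negatives.

Next take $J=[s',1)$ with exactly $a$ positives. Write $\mu_+$ and $\mu_-$ for expected counts in Group $B$, and put $\mu^*=\mu_+([0,p))$. Typicality of both samples gives
$$\mu_+(J)=\mu^*+O(\kappa n+k),\qquad a'=\rho\mu^*+O(\kappa n+k),$$
with implied constants independent of $\kappa$. The interval $J$ either contains $[p,1)$ or lies inside it, so $\mu_+(J\cap[p,1))=\Omega(n)$. Hence
$$\mu_-(J)=\rho\,\mu_+(J)+(\rho'-\rho)\,\mu_+(J\cap[p,1))\ge a'+\Omega(n)-O(\kappa n+k).$$
For small $\kappa$ and large $n$, the interval $J$ therefore has at least $a'$ negatives.

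Lemma 5.2 now gives an interval with counts $(a,a')$. Paired with the Group $A$ part of $h'$, it has on $\omega$ the table that $h'$ has on $\omega'$, so it is feasible. If $h^*$ makes $E$ errors on $\omega$, it makes $E-j(\gamma-\alpha)$ errors on $\omega'$. Minimality of $h$ gives
$$E-k\le E-j(\gamma-\alpha)+k.$$
Thus $j\le2k$, a contradiction for $K_2\ge2$. This proves the claim.

*Anticoncentration.* Under our conditioning, $P$ and $Q$ are independent binomials with fixed success probabilities in $(0,1)$. If $S$ is nonempty, typicality shows that each has $\Omega(n)$ trials. Shifting such a binomial by one moves it by $O(n^{-1/2})$ in total variation. So the distance $T$ between $(P,Q)$ and $(P+\alpha,Q+\gamma)$ is $O(n^{-1/2})$.

Partition $\mathbb Z^2$ into the lines $z+\mathbb Z(\alpha,\gamma)$. On each line, the largest point probability is at most half the sum of the absolute differences of consecutive probabilities. These maxima therefore sum to at most $T$. By the claim, each line meets $S$ in at most $K_2k+1$ points, so $S$ has probability $O(k/\sqrt n)$. Averaging over the conditioning and adding the probability of an atypical sample completes the proof. ∎

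Standard arguments show that this rate is tight for constraints, and that other methods beat it.

**Proposition 5.3.** *Let $\mathcal H$ contain $h^*$ and consist of pairs from a class of VC dimension $d$. For large $n$, each of the following holds with probability at least $0.99$.*

1. *If $c_1(\eta),c_2(\eta)>0$, then Equal Opportunity with slack $K\sqrt{d/n}$, for a suitable constant $K$, gives excess error $O(\sqrt{d/n})$.*
2. *For any $r$ and any bias, rebalancing Group $B$ and running plain ERM gives excess error $O(d\log n/n)$.*

*Proof.* For part 1, uniform convergence makes $h^*$ feasible. It also gives $L(h)-L(h^*)\le O(\sqrt{d/n})$ and $|TP_A-TP_B|=O(\sqrt{d/n})$ for the output $h$. Now apply Lemma 4.5.

For part 2, let $\hat q$ be the fraction of positive labels among Group $B$'s examples in the first half of the sample. In the second half, keep each Group $B$ positive with probability $1-\hat q$ and each negative with probability $\hat q$. Group $B$'s overall ratio of negatives to positives lies strictly between $\rho$ and $\rho'$. So with probability $1-e^{-\Omega(n)}$, the kept distribution has Bayes classifier $h^*$ and label probabilities bounded away from $1/2$.

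Under this margin condition, with the Bayes classifier in a class of VC dimension $d$, ERM has expected excess risk $O(d\log n/n)$ [Massart and Nédélec, 2006]. Apply this in each group and use Markov's inequality. The margin is constant and the kept density relative to $\mathcal D_G$ is bounded below, so the true excess error has the same order. ∎

## 6 Results for Larger Models

Near the threshold, the proof of Theorem 4.1 uses values of $p$ close to $0$ or $1$. This is unnecessary once the noise rate may be $\eta_1$ on the positive region and $\eta_2$ on the negative region, equally in both groups. That model is a special case of the Massart model of Sharma and Deshpande, and $h^*$ still satisfies Equal Opportunity in it.

Since constraints need not be measurable, we call a set *negligible* if all its measurable subsets have Lebesgue measure zero.

**Theorem 6.1.** *Let $F$ be an oblivious constraint.*

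1. *For fixed $r$ and bias, the set of $(p,\eta_1,\eta_2)$ on which $F$ recovers $h^*$ and Equal Opportunity does not is negligible.*
2. *Over instances with $r<r_0\le1/2$ and $\eta_1,\eta_2<\eta_0\le1/2$, the worst-case error of $F$ is at least $\eta_0\Delta/12$.*

*Proof.* Lemma 4.5 holds with $c_1(\eta_1)$ and $c_2(\eta_2)$, by the same proof. Up to a null set, Equal Opportunity therefore fails only where one of these is negative.

Where $c_1(\eta_1)<0$, use the smooth coordinates $(q,\eta_1,p)$. Suppose two instances $I,I'$ share $q$ and $\eta_1$ and have $p'<p$. In $I$, accepting a $p'/p$ fraction of the positive region reproduces the joint distribution of $h^*(x)$ and the label in $I'$. As in Lemma 4.6, every table of $I'$ is then available in $I$, and
$$L_{I'}^*-L_I^*=(p-p')\,c_1(\eta_1)<0.$$
So $F$ recovers $h^*$ for at most one $p$ per pair $(q,\eta_1)$, and Fubini's theorem applies. The case $c_2(\eta_2)<0$ is symmetric, using $(q,\eta_2,p)$ and $p'>p$.

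For part 2, assume $\Delta>0$. Let $I$ have $\eta_1=\eta=\eta^*+\Delta/2$, $\eta_2=0$ and $p=\eta/(1-\eta)$, so that $q=\eta$. Take $I'$ as above and let $p'\to0$. All noise rates in both instances are at most $\eta$, so (7) holds with $\theta'=\theta=\theta^*-\Delta\ge\theta^*/2$. The limit (5) gives
$$p\Delta\le\varepsilon\,(2+2\theta^*/\theta)\le6\varepsilon.$$
Finally, $p\ge\eta\ge\eta_0/2$. ∎

Now return to a single noise rate and enlarge the bias. Suppose each kept true negative of Group $B$ is also relabeled positive with probability $\nu'$, where $\nu+\nu'<1$.

**Theorem 6.2.** *Fix $r$, $\eta$ and $p\in(0,1)$. For every oblivious constraint $F$, the set of $(\beta_{POS},\beta_{NEG},\nu,\nu')$ on which $F$ recovers $h^*$ and plain ERM does not is negligible.*

*Proof.* With rows for observed labels and columns for predictions, the unnormalized table of $h^*$ on Group $B$ is
$$W=\begin{pmatrix}\beta_{POS}(1-\nu)&\beta_{NEG}\,\nu'\\ \beta_{POS}\,\nu&\beta_{NEG}(1-\nu')\end{pmatrix}\begin{pmatrix}p(1-\eta)&(1-p)\eta\\ p\eta&(1-p)(1-\eta)\end{pmatrix}.$$
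The second factor is invertible, so the entries of $W$ are smooth coordinates for the bias. Up to a null set, plain ERM fails only when some column has a strict majority of the wrong label.

Change coordinates to the two row sums, the ratio of that column's entries, and that column's sum. Suppose two biases differ only in the last coordinate. Under the one with the larger sum, reverse the prediction on a suitable part of the corresponding region of Group $B$. This reproduces the other Bayes table and strictly lowers the biased error. So $F$ recovers $h^*$ under at most one of the two, and Fubini's theorem applies. ∎

## 7 Conclusion

The limits that Blum and Stangl found for Equal Opportunity are shared by every oblivious constraint. To succeed on a noisy population, a constraint must admit a table that a poor classifier can reproduce on a cleaner one. Their two inequalities mark the point at which ERM begins to prefer the imitation.

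Our lower bounds concern constraints added to the usual ERM objective. They do not apply to methods that change the objective, as Proposition 5.3 shows. We have not determined the sharp constant in Theorem 4.3, and Theorem 4.4 leaves one threshold of each score uncovered. Within these limits, choosing another constraint can soften the failure past the threshold. A larger region of exact recovery, or a faster rate, requires a different kind of intervention.
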